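# The Price of Local Adaptivity in Multiaccurate Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of correcting base forecasts online so that, on every window of $\tau$ rounds, the multiaccuracy error is at most $\varepsilon$ and little accuracy is lost. For a class of $N$ functions, Kaur, Gibbs and Jordan (2026) bound both the bias and the average excess loss by $O(\sqrt{\log(N\tau)/\tau})$. We determine the smallest possible total excess loss per window up to an additive constant.

Take the squared loss and a fixed family of possibly overlapping groups whose indicators span a space of dimension $d$. The optimum is
$$(1-2^{-d})\log(1/\varepsilon)+O(1)$$
for all $C/\sqrt\tau\le\varepsilon\le1$, with constants depending on the family. For the worst class of $N$ real-valued functions, it is $\log(1/\varepsilon)+O(1)$, with an absolute constant, whenever $\sqrt{128\log(2N)/\tau}\le\varepsilon\le 1$. Both formulas extend, after scaling, to proper losses with a positive Lipschitz weight function. The lower bounds need only $2\tau$ rounds, although constant excess loss suffices on a single window.

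## 1 Introduction

A deployed forecaster can be unbiased over a year and badly biased in every month of it. Kaur et al. (2026) therefore ask for guarantees on every window of a prescribed width $\tau$. Their main application has two objectives. The predictions should be multiaccurate with respect to a class $\mathcal F$, and their loss should not much exceed that of a given base forecaster. Their Corollary 1 bounds both errors by $O(\sqrt{\log(|\mathcal F|\tau)/\tau})$.

Copying the base forecaster meets the second objective perfectly. Any unavoidable loss of accuracy is thus the price of the first objective. In this work, we compute that price.

The total excess loss per window can be reduced from about $\sqrt\tau$ to the logarithm of the inverse bias tolerance, and no further. The leading constant depends on $\mathcal F$ in an unexpected way. For group indicators it is determined by the dimension of their span, whatever the pattern of overlaps. One group costs half of the worst-case price, and each further independent group adds half of what remains.

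### 1.1 Peek at results

Table 1 gives the results for the squared loss.

| Class $\mathcal F$ | Optimal total excess loss per window |
|---|---|
| One group | $\frac12\log(1/\varepsilon)+O(1)$ |
| Two distinct nonempty groups | $\frac34\log(1/\varepsilon)+O(1)$ |
| Groups spanning dimension $d$ | $(1-2^{-d})\log(1/\varepsilon)+O(1)$ |
| The single function $f(x)=x$ on $[0,1]$ | $\log(1/\varepsilon)+O(1)$ |
| Any finite class | at most $\log(1/\varepsilon)+4$ |

*Table 1: The price of multiaccuracy error $\varepsilon$ on all windows of width $\tau$, for $C/\sqrt\tau\le\varepsilon\le1$. The constant $C$ and the $O(1)$ terms depend only on $\mathcal F$.*

For example, fix $d$ linearly independent groups and take the multiaccuracy rate $\varepsilon\asymp\sqrt{\log\tau/\tau}$ of Kaur et al. The optimal average excess squared loss is then
$$(1-2^{-d})\,\frac{\log\tau-\log\log\tau}{2\tau}+O\Big(\frac1\tau\Big).$$

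### 1.2 Related work

The closest work is Kaur et al. (2026), whose problem we study. They combine the minimax framework of Lee et al. (2022) with Fixed Share (Herbster and Warmuth, 1998), and give no lower bounds. Multiaccuracy originates with Hébert-Johnson et al. (2018) and Kim et al. (2019). Angelopoulos et al. (2025) debias a base forecaster by gradient descent. Noarov and Roth (2026) give second-order multiaccuracy and Brier score bounds, together with a strongly adaptive variant. Over the whole horizon, Hu et al. (2026) find the optimal number of rounds for calibration error $\varepsilon$ with excess loss $\varepsilon^2$, and Collina et al. (2026) prove lower bounds for multicalibration. The logarithmic price that we identify does not occur in the whole-horizon version of our problem (Section 3.1).

Logarithmic interval regret is familiar for mixable losses. Adamskiy et al. (2016) show that Fixed Share is optimal for the mix loss, and Gafni et al. (2026) prove logarithmic lower bounds for tracking changing means. These results require the learner to compete with several alternatives. Our learner has one competitor and a weak constraint on its bias, and the answer depends on $\varepsilon$ rather than on the horizon or the window. Trade-offs that favor one competitor under linear losses were studied by Even-Dar et al. (2007), Kapralov and Panigrahy (2011) and Koolen (2013).

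Our learners use defensive forecasting (Vovk et al., 2005; Chernov and Vovk, 2009). We regard an $O(\log\tau)$ upper bound, from combining that method with Fixed Share, as folklore. We also borrow discounting from Kapralov and Panigrahy, the cushion idea from drawdown control (Grossman and Zhou, 1993), and the CUSUM statistic of Page (1954). To our knowledge, the lower bounds, the sharp dependence on $\varepsilon$ and the factor $1-2^{-d}$ are new.

### 1.3 Preliminaries

In round $t$ the learner sees features $x_t\in\mathcal X$ and a base forecast $\tilde p_t\in[0,1]$. It predicts $p_t\in[0,1]$ and then sees $y_t\in[0,1]$. The sequence and its length $T$ are arbitrary. We fix a class $\mathcal F$ of $N$ functions $\mathcal X\to[0,1]$ and write
$$H=\operatorname{span}\mathcal F,\qquad d=\dim H\ge1 .$$
A *window* is an interval of exactly $\tau$ rounds. Logarithms are natural.

We use proper losses for the mean in their usual integral form (Savage, 1971).

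**Assumption 1.** There is a positive Lipschitz function $\omega$ on $[0,1]$ such that
$$c(p,y)-c(q,y)=\int_q^p(u-y)\,\omega(u)\,du\qquad\text{for all }p,q,y\in[0,1].$$

This assumption is in force throughout. Put
$$M=\max_{u\in[0,1]}u(1-u)\omega(u),\qquad \zeta(p,q,y)=\frac{c(p,y)-c(q,y)}{M},\qquad D=\max|\zeta|,$$
and abbreviate $\zeta_t=\zeta(p_t,\tilde p_t,y_t)$. For the squared loss, $\omega\equiv2$ and $2M=1$.

**Definition 1** (Price of local multiaccuracy). $B^*_{\mathcal F}(\varepsilon,\tau)$ is the infimum of the numbers $B$ for which some deterministic learner guarantees, on every sequence and every window $I$,
$$\max_{f\in\mathcal F}\Big|\frac1\tau\sum_{t\in I}f(x_t)(y_t-p_t)\Big|\le\varepsilon
\qquad\text{and}\qquad
\sum_{t\in I}\big(c(p_t,y_t)-c(\tilde p_t,y_t)\big)\le B .$$

In the normalization of Kaur et al., the optimal prediction error is $B^*_{\mathcal F}/\tau$. Sequences with $y_t=\tilde p_t$ show that $B^*_{\mathcal F}\ge0$. If $c$ is convex in $p$, as the squared loss is, our lower bounds also cover randomized learners with each objective measured in expectation. Indeed, replacing a random prediction by its mean preserves the bias and does not increase the loss.

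**Definition 2** (Finite type). $\mathcal F$ has *finite type* if the vector $(f(x))_{f\in\mathcal F}$ takes finitely many values as $x$ ranges over $\mathcal X$.

Every finite family of group indicators has finite type.

## 2 Methods

### 2.1 Forecasting behind a barrier

Let $\tau\ge2$, $\lambda\in(0,1]$ and $m=2\lambda^2\tau$. Take a map $v:\mathcal X\to\mathbb R^n$ and a convex function $\rho:\mathbb R^n\to\mathbb R$ with $\rho(0)=0$ such that
$$\mathbb E_{Y\sim\mathrm{Ber}(p)}\,e^{\rho(z+\lambda(Y-p)v(x))}\le e^{\rho(z)+\lambda^2}\qquad\text{for all }z,x,p.\tag{1}$$
The learner stores discounted residuals,
$$z_0=0,\qquad z_t=\Big(1-\frac1\tau\Big)\big(z_{t-1}+\lambda(y_t-p_t)v(x_t)\big),\tag{2}$$
and keeps $\rho(z_t)$ below the barrier $m$. Its *cushion* is $h(z)=1-e^{\rho(z)-m}$. Call $p$ *admissible* at $(z,x,q)$ if
$$e^{\rho(z+\lambda(y-p)v(x))-m-\lambda^2}+h(z)\,e^{\zeta(p,q,y)}\le1\qquad\text{for all }y\in[0,1].\tag{3}$$
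Apart from discounting, an admissible prediction can lose to the base forecast only by enlarging the cushion. The excess loss is therefore governed by how small the cushion can become.

> **Algorithm 1** (Any finite class). Use $v(x)=(f(x))_{f\in\mathcal F}$ and $\rho(z)=\log\big(\frac1N\sum_f\cosh z_f\big)$. In each round:
> 1. Play a prediction that is admissible at $(z_{t-1},x_t,\tilde p_t)$.
> 2. Update the state by (2).

Here (1) follows from Hoeffding's lemma.

### 2.2 Nested barriers for classes of finite type

Algorithm 1 keeps a cushion of order $\lambda^2$. For classes of finite type we can keep a larger one. Identify points of $\mathcal X$ on which all functions in $\mathcal F$ agree, so that $|\mathcal X|=n$ and $H\subseteq\mathbb R^n$. Let $v(x)=\mathbf 1_x$ be the coordinate vector of $x$.

Let $\mathcal U$ be the family of subspaces $\{g\in H:g|_J=0\}$ for $J\subseteq\mathcal X$. It contains $H$ and $\{0\}$. For $U\in\mathcal U$, define
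$$U_x=\{g\in U:g(x)=0\},\qquad
\rho_U(z)=\max_{g\in U,\ \|g\|_1\le1}\Big\{\langle g,z\rangle-\tfrac12\|g\|_2^2\Big\}.$$
Write $g_U$ for the unique maximizer, suppressing its dependence on $z$. Each $\rho_U$ is convex and nonnegative, vanishes at $0$, and is at most $\rho_H$. We use $\rho=\rho_H$ in Section 2.1.

Each subspace receives its own barrier, at a height set by its dimension. With the constant $\kappa$ of Lemma 3 below, put
$$\mu=\frac{\kappa\lambda}{32e^{2D}},\qquad a_0=1,\qquad a_k=\mu\sqrt{a_{k-1}}=\mu^{\,2-2^{1-k}},\tag{4}$$
$$\Omega=\{z:\ \rho_U(z)\le m-a_{\dim U}\ \text{ for all }U\in\mathcal U\}.$$
Call a subspace $U\in\mathcal U$ of dimension $k$ *critical* at $(z,x)$ if
$$U_x\ne U,\qquad h(z)<2e^Da_k,\qquad m-\rho_U(z)<a_k+\lambda|g_U(x)|+\lambda^2/2.\tag{5}$$

> **Algorithm 2** (Classes of finite type). In each round:
> 1. If no subspace is critical at $(z_{t-1},x_t)$, play an admissible prediction.
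> 2. Otherwise play $p_t=1$ if $g_H(x_t)>0$, and $p_t=0$ if not.
> 3. Update the state by (2).

The reason for (4) is as follows. If $U$ is close to its barrier while $U_x$ respects its own, then $|g_U(x)|$ is at least of order $\sqrt{a_{k-1}}$. A wrong extreme prediction then moves the state away from the barrier by order $\lambda\sqrt{a_{k-1}}$. This pays for the loss incurred, provided the cushion is no larger than that amount.

## 3 Theory

We first analyze the two algorithms and then construct an adversary that matches them. Appendix A contains the proofs.

### 3.1 Upper bounds

We start with two known facts. The first expresses $1/M$-mixability (Haussler et al., 1998; Chernov and Vovk, 2009). The second is the defensive forecasting step.

**Lemma 1.**

(a) For all $p,q\in[0,1]$, we have $\mathbb E_{Y\sim\mathrm{Ber}(p)}\,e^{\zeta(p,q,Y)}\le1$.

(b) Let $\Psi(p,y)$ be continuous on $[0,1]^2$ and convex in $y$, with $\mathbb E_{Y\sim\mathrm{Ber}(p)}\Psi(p,Y)\le1$ for all $p$. Then some $p$ satisfies $\Psi(p,y)\le1$ for all $y$.

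Lemma 1 already handles a single window. It lets the learner maintain
$$\tfrac12e^{\sum_{i\le t}\zeta_i}+\frac{e^{-t\lambda^2/8}}{2N}\sum_f\cosh\Big(\lambda\sum_{i\le t}f(x_i)(y_i-p_i)\Big)\le1 .$$
For $T=\tau$ and a suitable $\lambda$, this gives multiaccuracy error $O(\sqrt{\log(2N)/\tau})$ and total excess loss at most $M\log2$. The next lemma handles sliding windows.

**Lemma 2.** Assume (1). If $h(z_{t-1})>0$, an admissible prediction exists, and every admissible prediction ensures
$$h(z_t)\ge\max\Big\{\big(1-\tfrac1\tau\big)e^{\zeta_t}h(z_{t-1}),\ 1-e^{-\lambda^2}\Big\}.\tag{6}$$
Suppose all predictions are admissible. Then, on every window $I$:

(a) If $h(z_t)\ge h_0>0$ for all $t\ge0$, then $\sum_{t\in I}\zeta_t\le\log(4/h_0)$.

(b) If $|\langle u,z_t\rangle|\le Z$ for all $t\ge0$, then $\big|\sum_{t\in I}\langle u,v(x_t)\rangle(y_t-p_t)\big|\le4Z/\lambda$.

**Theorem 1.** For any class of $N$ functions and $\sqrt{128\log(2N)/\tau}\le\varepsilon\le1$, Algorithm 1 with $\lambda=\varepsilon/16$ gives
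$$B^*_{\mathcal F}(\varepsilon,\tau)\le2M\big(\log(1/\varepsilon)+4\big).$$

For Algorithm 2 we need three properties of the functions $\rho_U$. The third is a polyhedral error bound in the spirit of Hoffman (1952).

**Lemma 3.** Let $\mathcal F$ have finite type. There is $\kappa\in(0,1]$, depending only on $\mathcal F$, such that for all $U\in\mathcal U$, $z$ and $x$:

(a) $\rho_U(z+b\mathbf 1_x)\le\rho_U(z)+b\,g_U(x)+b^2/2$ for every real $b$.

(b) $\|g_H-g_U\|_2^2\le2(\rho_H(z)-\rho_U(z))$.

(c) If $\rho_U(z)>1/2$, then $|g_U(x)|\ge\kappa\min\big\{1,\sqrt{\rho_U(z)-\rho_{U_x}(z)}\big\}$.

Since $|g_H(x)|\le1$, part (a) and Hoeffding's lemma give (1) for $\rho_H$.

**Lemma 4.** Let $\mathcal F$ have finite type. There is $\lambda_0>0$, depending only on $\mathcal F$ and $c$, with the following property. If $\lambda\le\lambda_0$ and $m\ge2$, then every prediction of Algorithm 2 is admissible and every state $z_t$ lies in $\Omega$.

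**Theorem 2.** Let $\mathcal F$ have finite type. There is $C=C(\mathcal F,c)$ such that, for $C/\sqrt\tau\le\varepsilon\le1$,
$$B^*_{\mathcal F}(\varepsilon,\tau)\le2M(1-2^{-d})\log(1/\varepsilon)+C.$$

### 3.2 Lower bounds

Let $q^*\in(0,1)$ maximize $u(1-u)\omega(u)$. The adversary uses the base forecast $q^*$ and monitors
$$R_0=0,\qquad R_t=\max\{0,R_{t-1}+\zeta_t\}.$$
This is the largest normalized excess loss on an interval ending at time $t$, or zero if none is positive. In each round the adversary forces an increase in the sum of a weighted bias and a convex function of $R_t$.

The first lemma describes one round. Write $\varphi_k(u)=(e^{ku}-1)/k$.

**Lemma 5.** There is $c_1\in(0,1]$, depending only on the loss, with the following property. Let $0<\beta\le1$ and $0<\alpha\le c_1\beta$. For every $p\in[0,1]$, some $y\in\{0,1\}$ satisfies
$$\alpha(y-p)+\varphi_{1+\beta}\big(\zeta(p,q^*,y)\big)\ge c_1\beta\alpha^2 .$$

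The parameter $\beta$ measures convexity beyond the mixability threshold. To lose only an additive constant, we let $\beta$ vary with $R_t$ and keep its integral bounded.

**Lemma 6.** Let $0<\eta<1$ and $\eta\le w_0\le1$. Put $L=\log\frac1{\eta w_0}$ and $w(R)=w_0e^R$. Let $\beta:[0,L]\to(0,1]$ have a 1-Lipschitz logarithm and satisfy $\int_0^L\beta\le K$. Suppose that, for each $R\in[0,L]$, the function $g:\mathcal X\to\mathbb R$ attains a value $s(R)>0$ with
$$s(R)\le\beta(R)w(R),\qquad \beta(R)s(R)^2\ge\eta\,w(R).\tag{7}$$
Then, against any deterministic learner, an adversary using binary labels can force either $R_t>L$ for some $t\le\tau$, or
$$\sum_{t=1}^\tau g(x_t)(y_t-p_t)\ge\frac{\eta\tau}{C_1}-\frac{C_1}\eta .$$
Here $C_1\ge1$ depends only on $K$ and the loss.

By (7), a single value $s$ is useful only while $s\le w\le s^2/\eta$. A space of dimension $d$ lets us prescribe $d$ values of $g$, and so place $d$ such ranges end to end. This produces the same square-root recursion as (4).

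**Theorem 3.** Let $1/\sqrt\tau\le\varepsilon\le1$.

(a) For every finite class $\mathcal F$,
$$B^*_{\mathcal F}(\varepsilon,\tau)\ge2M(1-2^{-d})\log(1/\varepsilon)-C(\mathcal F,c).$$

(b) If some $g=\sum_f\theta_ff$ with $\sum_f|\theta_f|\le\Lambda$ attains every value in $[0,1]$, then
$$B^*_{\mathcal F}(\varepsilon,\tau)\ge2M\log(1/\varepsilon)-C(\Lambda,c).$$

Both bounds hold with binary labels and $T=2\tau$, even if multiaccuracy is required only on the first window.

## 4 Applications to Groups and Real-Valued Reweightings

### 4.1 Group indicators

Theorems 2 and 3(a) combine to give our main result.

**Corollary 1.** Let $\mathcal F$ have finite type. There is $C=C(\mathcal F,c)$ such that, for $C/\sqrt\tau\le\varepsilon\le1$,
$$\Big|B^*_{\mathcal F}(\varepsilon,\tau)-2M(1-2^{-d})\log(1/\varepsilon)\Big|\le C.$$

Kaur et al. (2026) use the squared loss with five temperature groups in one experiment and three demographic groups in another. The leading constants for these classes are $31/32$ and $7/8$.

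### 4.2 Real-valued reweightings

A continuum of feature values changes the answer. By Theorems 1 and 3(b), the single function $f(x)=x$ on $[0,1]$ has twice the leading constant of a single group. The same holds for continuous classes quite generally.

**Corollary 2.** Let $\mathcal X$ be a connected topological space, let $\mathcal F$ consist of continuous functions, and let $d\ge2$. For $\sqrt{128\log(2N)/\tau}\le\varepsilon\le1$,
$$\big|B^*_{\mathcal F}(\varepsilon,\tau)-2M\log(1/\varepsilon)\big|\le C(\mathcal F,c).$$

Finally, one family of classes shows that neither guarantee in Theorem 1 can be improved. Its first part uses the standard perpendicular move from balancing games (Spencer, 1977).

**Corollary 3.** For each $k\ge1$ there is a class $\mathcal F$ of $N=3^k$ functions such that, for $\tau\ge k$:

(a) No deterministic learner guarantees multiaccuracy error below $\frac1{16}\sqrt{k/\tau}$ on every window.

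(b) For $\sqrt{128\log(2N)/\tau}\le\varepsilon\le1$, we have $|B^*_{\mathcal F}(\varepsilon,\tau)-2M\log(1/\varepsilon)|\le C(c)$.

## 5 Discussion

For the squared loss, the guarantee of Kaur et al. (2026) can be improved to multiaccuracy error $O(\sqrt{\log(2N)/\tau})$ and prediction error $O(\log\tau/\tau)$, once $\tau\ge128\log(2N)$. For classes of finite type and for worst-case classes, we have found the optimal prediction error to within $O(1/\tau)$.

The additive constant in Corollary 1 depends on the class and may be large, so the factor $1-2^{-d}$ is an asymptotic statement. Algorithm 2 inspects a family of subspaces that can be exponentially large. We do not treat tolerances below order $\tau^{-1/2}$, several window widths at once, or the quantile objectives of Kaur et al.

## A Proofs

### A.1 Proof of Lemma 1

(a) By continuity we may take $p,q\in(0,1)$. Fix $p$, write $\zeta^y=\zeta(p,q,y)$, and let $\psi(q)=pe^{\zeta^1}+(1-p)e^{\zeta^0}$. Then
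$$\psi'(q)=\frac{\omega(q)}M\Big[p(1-q)e^{\zeta^1}-(1-p)q\,e^{\zeta^0}\Big].$$
We have $\zeta^0-\zeta^1=\int_q^p\omega(u)\,du/M$ and $\omega(u)/M\le1/(u(1-u))$. Hence $\zeta^0-\zeta^1\le\log\frac{p(1-q)}{(1-p)q}$ for $q<p$, and the reverse inequality holds for $q>p$. So $\psi'\ge0$ to the left of $p$ and $\psi'\le0$ to the right. It follows that $\psi(q)\le\psi(p)=1$.

(b) If $\Psi(0,1)\le\Psi(0,0)$, take $p=0$. If $\Psi(1,0)\le\Psi(1,1)$, take $p=1$. Otherwise, by continuity, some $p$ has $\Psi(p,0)=\Psi(p,1)$. In each case
$$\max\{\Psi(p,0),\Psi(p,1)\}=\mathbb E_{Y\sim\mathrm{Ber}(p)}\Psi(p,Y)\le1.$$
Convexity extends the bound to $y\in[0,1]$. ∎

### A.2 Proof of Lemma 2

The left side of (3) is convex in $y$, because $\rho$ is convex, $\zeta$ is affine in $y$, and $h(z)>0$. By (1) and Lemma 1(a), its mean under $\mathrm{Ber}(p)$ is at most $e^{\rho(z)-m}+h(z)=1$. Lemma 1(b) supplies an admissible prediction.

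Let $A$ be the first term of (3) at the realized label, so that $0<A\le1-e^{\zeta_t}h(z_{t-1})$. Convexity and $\rho(0)=0$ give
$$\rho(z_t)\le\big(1-\tfrac1\tau\big)(\log A+m+\lambda^2).$$
Since $m/\tau=2\lambda^2$,
$$1-h(z_t)\le e^{-\lambda^2}A^{1-1/\tau}\le e^{-\lambda^2}\Big(1-\big(1-\tfrac1\tau\big)(1-A)\Big).$$
Both bounds in (6) follow.

Let $I=[r,s]$. For (a), multiply the first bound in (6) over $I$, and use $h\le1$ and $(1-1/\tau)^\tau\ge1/4$. For (b), the update (2) gives
$$\lambda\sum_{t\in I}(y_t-p_t)v(x_t)=z_s-z_{r-1}+\frac1{\tau-1}\sum_{t\in I}z_t .$$
Take the inner product with $u$ and use $\tau/(\tau-1)\le2$. ∎

### A.3 Proof of Theorem 1

The hypothesis implies $\tau\ge2$. We have $h(0)=1-e^{-m}\ge1-e^{-\lambda^2}$. By Lemma 2, the algorithm is well defined and
$$h(z_t)\ge1-e^{-\lambda^2}\ge\lambda^2e^{-\lambda^2}\qquad\text{for all }t.$$
In particular $\rho(z_t)<m$, so every coordinate of $z_t$ has absolute value at most $m+\log(2N)$. By Lemma 2(b), the total bias of each $f$ on a window is at most
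$$\frac{4(m+\log(2N))}\lambda=\frac{\varepsilon\tau}2+\frac{64\log(2N)}\varepsilon\le\varepsilon\tau .$$
By Lemma 2(a), the total excess loss is at most
$$M\big(2\log(16/\varepsilon)+\lambda^2+\log4\big)\le2M\big(\log(1/\varepsilon)+4\big).\qquad∎$$

### A.4 Proof of Lemma 3

By strong concavity, every $g$ that is feasible for $\rho_U$ satisfies
$$\langle g,z\rangle-\tfrac12\|g\|_2^2\le\rho_U(z)-\tfrac12\|g-g_U\|_2^2.\tag{8}$$
For (a), add the inequality $b\,g(x)\le b\,g_U(x)+|b|\,\|g-g_U\|_2$ to (8) and maximize over $g$. For (b), apply (8) to the space $H$ with $g=g_U$.

We turn to (c). If $\|g_U\|_1<1$, then $g_U$ is the orthogonal projection of $z$ on $U$, and $\rho_U(z)=\|g_U\|_2^2/2\le1/2$. The hypothesis therefore forces $\|g_U\|_1=1$. Let $\sigma=\operatorname{sign}(g_U)\in\{-1,0,1\}^n$ and
$$Q=\big\{g\in U:\ \langle\sigma,g\rangle=1,\ \ g(x')=0\text{ if }\sigma(x')=0,\ \ \sigma(x')g(x')\ge0\text{ otherwise}\big\}.$$
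This is a polytope of vectors with $\|g\|_1=1$. Its defining inequalities are strict at $g_U$, so $g_U$ lies in its relative interior. By optimality, $z-g_U$ is orthogonal to $Q-g_U$. Thus (8) is an equality for all $g\in Q$.

Only finitely many pairs $(U,\sigma)$ occur. Let $\kappa_0\in(0,1]$ be the smallest nonzero absolute value of a coordinate of a vertex of any of the corresponding polytopes.

Write $g_U$ as a convex combination of vertices of $Q$. Let $\pi$ be the total weight on vertices that do not vanish at $x$. These all have the same sign at $x$, so $|g_U(x)|\ge\kappa_0\pi$. If $\pi=1$, this gives $|g_U(x)|\ge\kappa_0$.

Otherwise $g_U=(1-\pi)g'+\pi g''$ with $g'\in Q\cap U_x$ and $g''\in Q$. Then $\|g'-g_U\|_2\le2\pi$, and equality in (8) gives $\rho_{U_x}(z)\ge\rho_U(z)-2\pi^2$. In both cases (c) holds with $\kappa=\kappa_0/\sqrt2$. ∎

### A.5 Proof of Lemma 4

The sequence $a_k$ is decreasing. Also, $\sqrt{a_{d-1}}=\mu^{1-2^{1-d}}$ is a constant times a power of $\lambda$ with exponent below one. We can therefore choose $\lambda_0\le1$ so that $\lambda\le\lambda_0$ implies
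$$\lambda\le\kappa\sqrt{a_{k-1}}/100\qquad(1\le k\le d).\tag{9}$$

We argue by induction on the round. Since $m\ge2$, we have $0\in\Omega$. Let the current state be $z\in\Omega$, so that $h(z)>0$, and let $x$ and $q$ be the features and base forecast. Write
$$z^+=z+\lambda(y-p)\mathbf 1_x,\qquad z'=(1-1/\tau)z^+ .$$
For every $U\in\mathcal U$,
$$\rho_U(z')\le(1-1/\tau)\rho_U(z^+)\le\rho_U(z^+).\tag{10}$$

**Step 1: an admissible prediction preserves every noncritical constraint.** Let $\dim U=k$, and suppose one of the three conditions in (5) fails.

- If $U_x=U$, then $\rho_U(z^+)=\rho_U(z)$, and (10) applies.
- If $h(z)\ge2e^Da_k$, then (6) gives
$$m-\rho_U(z')\ge m-\rho_H(z')\ge h(z')\ge\tfrac12e^{-D}h(z)\ge a_k .$$
- If the third condition fails, Lemma 3(a) gives $\rho_U(z^+)\le m-a_k$, and (10) applies.

This settles rounds with no critical subspace. From now on, suppose that one exists.

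**Step 2: a critical subspace has a large gradient at $x$.** Let $U$ be any critical subspace and $k=\dim U\ge1$. Put $s=|g_U(x)|$ and $b=\sqrt{a_{k-1}}\le1$, so that $a_k=\mu b\le\lambda b$. We claim that
$$s\ge\kappa b/2.\tag{11}$$
This is clear if $s\ge b$. If $s<b$, then (5) and (9) give $m-\rho_U(z)<3\lambda b\le3b^2/100$. In particular $\rho_U(z)>1/2$. The space $U_x\in\mathcal U$ has dimension $k-1$, so $\rho_{U_x}(z)\le m-b^2$. Hence $\rho_U(z)-\rho_{U_x}(z)\ge b^2/4$, and Lemma 3(c) gives (11).

**Step 3: all critical subspaces agree on the sign.** By (4), (9) and (11),
$$\lambda\le s/50,\qquad a_k\le\lambda s/(16e^{2D}).$$
Then (5) gives
$$\rho_H(z)-\rho_U(z)\le m-\rho_U(z)<3\lambda s\le3s^2/50 .$$
By Lemma 3(b), $|g_H(x)-g_U(x)|\le s/2$. So $g_H(x)$ has the same sign as $g_U(x)$, and $|g_H(x)|\ge s/2$. With $\xi=\lambda|g_H(x)|\le1$, we also obtain
$$h(z)<2e^Da_k\le\xi/(4e^D).\tag{12}$$

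**Step 4: the extreme prediction is admissible.** Let $p\in\{0,1\}$ be the prediction of Algorithm 2. By convexity it suffices to check (3) at $y=p$ and $y=1-p$.

At $y=p$ we have $\zeta(p,q,p)\le0$, so the left side of (3) is at most $(1-h(z))+h(z)=1$.

At $y=1-p$, Lemma 3(a) gives $\rho_H(z^+)\le\rho_H(z)-\xi+\lambda^2/2$. By (12), the left side of (3) is at most
$$e^{-\xi}+e^Dh(z)\le1-\xi/2+\xi/4\le1 .$$
So $p$ is admissible, and by Step 1 it preserves all noncritical constraints.

**Step 5: the extreme prediction preserves the critical constraints.** For critical $U$, Step 3 gives $(y-p)g_U(x)\le0$ for all $y\in[0,1]$. By Lemma 3(a) and (10),
$$\rho_U(z')\le\big(1-\tfrac1\tau\big)\big(m-a_k+\lambda^2/2\big)\le m-a_k .$$
The last inequality uses $(m-a_k)/\tau\ge m/(2\tau)=\lambda^2$. Hence $z'\in\Omega$. ∎

### A.6 Proof of Theorem 2

Take $C\ge\max\{16n,\sqrt{128\log(2N)}\}$ and $\lambda=\varepsilon/(16n)$. Then $\tau\ge2$ and $m\ge2$. If $\lambda>\lambda_0$, then $\varepsilon$ is bounded below by a constant, and Theorem 1 gives the claim.

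Otherwise run Algorithm 2, to which Lemma 4 applies. For $f\in\mathcal F$, the vectors $\pm f/n$ are feasible for $\rho_H$. Therefore
$$|\langle f,z_t\rangle|\le n(m+1/2)\le2nm .$$
By Lemma 2(b), the total bias of $f$ on a window is at most $8nm/\lambda=\varepsilon\tau$.

Since $z_t\in\Omega$, we have $h(z_t)\ge1-e^{-a_d}\ge a_d/2$. By Lemma 2(a), the total excess loss is at most
$$M\log(8/a_d)=2M(1-2^{-d})\log(1/\mu)+M\log8 .$$
Finally, $\mu/\varepsilon$ is a constant depending only on $\mathcal F$ and $c$. ∎

### A.7 Proof of Lemma 5

All implied constants depend only on the loss. In particular they are uniform in $\beta\in(0,1]$. Write $\varphi=\varphi_{1+\beta}$ and
$$\nu=\frac{\omega(q^*)}M=\frac1{q^*(1-q^*)},\qquad V_y(p)=\alpha(y-p)+\varphi(\zeta(p,q^*,y)).$$
The function $V_1$ decreases on $[0,1]$. On $[q^*,1]$ we have $\zeta(p,q^*,0)\ge0$, so
$$V_0'(p)\ge-\alpha+q^*\min_u\omega(u)/M>0$$
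if $c_1$ is small enough.

At $p=q^*+\theta$, Assumption 1 gives $\zeta(p,q^*,y)=\nu(q^*-y)\theta+O(\theta^2)$. Hence
$$V_0(p)-V_1(p)=-\alpha+\nu\theta+O(\theta^2).$$
For small $c_1$, the two functions therefore cross at a point $\bar p=q^*+\theta<1$ with $\alpha/(2\nu)\le\theta\le2\alpha/\nu$. Answer $y=1$ if $p\le\bar p$, and $y=0$ otherwise. By monotonicity, this secures at least the common value $V_0(\bar p)=V_1(\bar p)$.

To compute that value, average over $Y\sim\mathrm{Ber}(\bar p)$. The term $\alpha(Y-\bar p)$ has mean zero. For $Z=\zeta(\bar p,q^*,Y)$,
$$\mathbb EZ=\frac1M\int_{q^*}^{\bar p}(u-\bar p)\omega(u)\,du=-\frac{\nu\theta^2}2+O(\theta^3),$$
$$\mathbb EZ^2=\nu^2q^*(1-q^*)\theta^2+O(\theta^3)=\nu\theta^2+O(\theta^3).$$
The common value is thus
$$\mathbb E\varphi(Z)=\mathbb EZ+\frac{1+\beta}2\,\mathbb EZ^2+O(\theta^3)=\frac{\beta\nu\theta^2}2+O(\theta^3).$$
Since $\theta\le2c_1\beta/\nu$, for small $c_1$ this is at least $\beta\nu\theta^2/4\ge\beta\alpha^2/(16\nu)\ge c_1\beta\alpha^2$. ∎

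### A.8 Proof of Lemma 6

Extend $\beta$ to $[-D,L+D]$ by its endpoint values. On this interval, define $G$ by $G(0)=0$ and
$$G'(R)=\frac{w(R)}{c_1}\exp\Big(e^D\int_{-D}^R\beta\Big).$$
Then $w/c_1\le G'\le C_0w$, where $C_0=c_1^{-1}\exp(e^D(K+2D))$. In particular,
$$G(L)\le C_0w(L)=C_0/\eta .$$

For $R\in[0,L]$ and $|u|\le D$, the Lipschitz condition gives
$$(\log G')'(R+u)=1+e^D\beta(R+u)\ge1+\beta(R).$$
So $G'(R+u)\ge G'(R)e^{(1+\beta(R))u}$ for $u\ge0$, and the reverse inequality holds for $u\le0$. Integrating gives, for either sign of $u$,
$$G(R+u)-G(R)\ge G'(R)\,\varphi_{1+\beta(R)}(u).\tag{13}$$

As long as $R=R_{t-1}\le L$, the adversary presents $\tilde p_t=q^*$ and a point $x_t$ with $g(x_t)=s(R)$. By (7),
$$\alpha:=s(R)/G'(R)\le c_1\beta(R).$$
It answers $p_t$ with the label from Lemma 5. Since $G$ is increasing, $G(R_t)\ge G(R+\zeta_t)$. By (13), Lemma 5 and (7),
$$g(x_t)(y_t-p_t)+G(R_t)-G(R_{t-1})\ge G'(R)\,c_1\beta(R)\alpha^2=\frac{c_1\beta(R)s(R)^2}{G'(R)}\ge\frac{c_1\eta}{C_0}.$$
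If $R_t\le L$ for all $t\le\tau$, sum over $t$ and use $G(R_\tau)\le C_0/\eta$. This proves the lemma with $C_1=C_0/c_1$. ∎

### A.9 Proof of Theorem 3

We first supply the data of Lemma 6 for an arbitrary $\eta\in(0,1)$.

**Data for (a).** Put $s_j=\eta^{1-2^{1-j}}$ for $0\le j\le d$. This sequence decreases, with
$$s_0=1/\eta,\qquad s_1=1,\qquad s_j^2=\eta s_{j-1}.$$
Choose points $x^1,\dots,x^d$ whose vectors $(f(x^j))_{f\in\mathcal F}$ are linearly independent. Any values in $[0,1]$ at these points are interpolated by some $g=\sum_f\theta_ff$ with $\sum_f|\theta_f|\le\Lambda$, where $\Lambda$ depends only on $\mathcal F$. Take $g(x^j)=s_j$ for $1\le j\le d$.

Let $w_0=s_d$, so that $L=2(1-2^{-d})\log(1/\eta)$. Set
$$\beta(R)=\max_{0\le j\le d}\ \min\Big\{\frac{s_j}{w(R)},\frac{w(R)}{s_j}\Big\}.$$
This is a maximum of $d+1$ translates of $e^{-|R|}$. Its logarithm is 1-Lipschitz, and its integral is at most $K=2(d+1)$.

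Given $R$, choose $j\ge1$ with $s_j\le w(R)\le s_{j-1}$, and let $s(R)=s_j$. Then $\beta w\ge s_j$ and $\beta s_j^2\ge ws_j^2/s_{j-1}=\eta w$. This is (7).

**Data for (b).** Use the given $g$, and let $w_0=\eta$, so that $L=2\log(1/\eta)$. Set
$$\beta=\max\{(\eta/w)^{1/3},\ \eta w\}=\max\{e^{-R/3},e^{R-L}\},\qquad s=\min\{1,\ \eta^{1/3}w^{2/3}\}.$$
Then $\log\beta$ is 1-Lipschitz, $\int_0^L\beta\le K=4$, and $s\le\beta w$. If $s<1$, then $\beta s^2\ge(\eta/w)^{1/3}s^2=\eta w$. If $s=1$, then $\beta s^2=\beta\ge\eta w$. So (7) holds.

**Conclusion.** In both cases $K$ and $\Lambda$ do not depend on $\eta$, and we may assume $\Lambda\ge1$. Choose $\eta=4C_1\Lambda\varepsilon$. If $\eta\ge1$, then $\log(1/\varepsilon)$ is bounded by a constant, and the claim follows from $B^*_{\mathcal F}\ge0$.

Otherwise, consider a learner that guarantees multiaccuracy error $\varepsilon$ on the first window. It satisfies $\sum_{t\le\tau}g(x_t)(y_t-p_t)\le\Lambda\varepsilon\tau$. On the other hand, $\varepsilon^2\tau\ge1$ gives
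$$\frac{\eta\tau}{C_1}-\frac{C_1}\eta=4\Lambda\varepsilon\tau-\frac1{4\Lambda\varepsilon}>\Lambda\varepsilon\tau .$$
So the adversary of Lemma 6 forces $R_t>L$ for some $t\le\tau$. Some interval $[r,t]$ then has total excess loss above $ML$.

After time $t$, let every base forecast and label equal $0$. These rounds have nonnegative excess loss. The window $[r,r+\tau-1]\subseteq[1,2\tau]$ therefore has total excess loss above $ML$. Substituting the two values of $L$ proves (a) and (b). ∎

### A.10 Proof of Corollary 2

Fix $x_0\in\mathcal X$. Since $d\ge2$, some nonzero $g\in H$ vanishes at $x_0$. Rescale $g$ to take the value $1$ somewhere. By connectedness it attains every value in $[0,1]$. Apply Theorems 1 and 3(b). ∎

### A.11 Proof of Corollary 3

Let $\mathcal X$ consist of the pairs $(i,u)$ with $1\le i\le k$ and $u=(u_1,u_2)$ a unit vector in the plane. Put $u_0=0$. For $j\in\{0,1,2\}^k$, define
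$$f_j(i,u)=(1+u_{j_i})/2 .$$
The function $2(f_{(1,\dots,1)}-f_{(0,\dots,0)})=u_1$ attains every value in $[0,1]$. Theorems 1 and 3(b), with $\Lambda=4$, give (b).

For (a), split the first window into $k$ blocks, each of length at least $\tau/(2k)$. In block $i$, let $W\in\mathbb R^2$ be the running sum of the vectors $(y_t-p_t)u$ within that block. In each round, present $(i,u)$ with $u\perp W$, and choose $y_t\in\{0,1\}$ with $|y_t-p_t|\ge1/2$.

At the end of the block, $\|W\|_2^2\ge\tau/(8k)$. So some coordinate of $W$ has absolute value at least $\frac14\sqrt{\tau/k}$. The contributions of this block to the total bias of $f_j$ thus differ by at least $\frac18\sqrt{\tau/k}$ between two choices of $j_i$.

These choices can be made separately in each block. Hence two functions in the class have total biases that differ by at least $\frac18\sqrt{k\tau}$. One of them has average bias at least $\frac1{16}\sqrt{k/\tau}$ in absolute value. ∎
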